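# Characterizing the Protective Effect of False Alarms in Trust-Based Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus protocol of Yemini, Nedić, Goldsmith and Gil, each agent averages over the neighbors whose accumulated trust is nonnegative. We ask how *false alarms*, in which one legitimate agent distrusts another, affect the share of the consensus value that malicious agents control. Consider a connected network of $n$ legitimate agents with degree at most a constant $D$, and $m$ attack links to malicious agents. Trust observations are independent and noisy, with Chernoff exponents $I_d$ on legitimate links and $I_c$ on attack links. Let $\tau\approx1/I_d$, $N=\min\{n,\tau\}$ and $\theta=I_c/(DI_d)$. We prove three results. 1) If $\theta$ exceeds one by a fixed margin, then even without an observation window the expected share is $O((m/n)\ln\tau)$ on vertex-transitive networks, and $O((m/n)\ln(n\tau))$ on arbitrary networks with randomly placed attack links. 2) Take a $D$-regular, $D$-edge-connected expander with $m\le n$ randomly placed attack links, fixed $\theta\le1$, $\tau$ polynomial in $n$, and a window $T_0=O(\tau\ln n)$. Up to a factor $n^{o(1)}$, the share passes from 0 to 1 at $m=(n/N)\exp(I_c\max\{T_0,T_*\})$, where $T_*=\ln N/(DI_d)$. 3) In that setting, correcting every false alarm deletes $T_*$ from the formula. For $\tau\ge n^{1+\epsilon}$ and no window, the correction raises the typical share of a single attack link from $O(\ln n/n)$ to $1-o(1)$.

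## I. Introduction

This paper studies distributed consensus with malicious agents when the available trust information is weak. Methods that inspect only transmitted data tolerate a number of attackers limited by the connectivity of the network [2], [3]. Yemini, Nedić, Goldsmith and Gil [1] removed this limit by using stochastic trust observations from physical channels [4]. Their agents observe for $T_0$ steps and then average over the neighbors they currently trust. All misclassifications eventually stop, and consensus follows.

The malicious agents retain a share $\Phi\in[0,1]$ of the consensus value. Let $\mathcal L$ and $\mathcal M$ be the legitimate and malicious agents, and let observations of a malicious agent have mean $1/2+c<1/2$. Proposition 5 of [1] gives, with probability at least $1-\delta$,

$$\Phi\le\frac{|\mathcal L||\mathcal M|}{\delta\kappa}\cdot\frac{e^{-2T_0c^2}}{1-e^{-2c^2}},\tag{1}$$

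where $\kappa$ is a weight parameter. For weak observations and a short window this bound is vacuous, apparently with good reason. An attacker is trusted for about $1/c^2$ steps, and one persistent input eventually dictates the outcome of linear averaging.

During the same period, however, legitimate agents also distrust one another. These errors play no role in (1), and [1] charges them as an additional source of deviation. *What do false alarms do to the influence of the attacker?*

We find that they can remove almost all of it. An agent that distrusts all its neighbors holds its value, while its neighbors may continue to listen to it. Such agents anchor their surroundings. Because trust is a running sum, an anchor present at an early time $t$ lasts for a time comparable to $t$. The outcome is decided by whether the anchors or the trusted attack links disappear first. With the notation of the abstract, and for bounded degree, we establish the following.

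1) **Logarithmic influence.** If $\theta\ge1+\epsilon$, the expected share grows at most logarithmically with the learning time $\tau$. This holds for every placement of the attack on a vertex-transitive network, and for random placement on any connected network. For a bounded number of attack links, a logarithmic bound holds in probability for every fixed $\theta>0$ (Theorem 1). Theorem 2 gives a corresponding bound on the deviation from the true average on large vertex-transitive networks.

2) **A takeover threshold.** For the expanders, random placements and parameter range of Assumption 2, with $\theta\le1$, we determine the expected share and the number of attack links needed for takeover, up to $n^{o(1)}$. The protocol behaves as if its window were $\max\{T_0,T_*\}$ (Theorem 3).

3) **Better classification can be harmful.** In the same setting, an oracle that prevents all false alarms removes this implicit window. A single attacker can then take over when trust is sufficiently weak (Theorem 4).

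Section II describes the model and Section III contains the analysis. Section IV works through an example, and Sections V and VI discuss limitations and conclude.

### A. Related Work

Several works modify the protocol of [1]. Ballotta et al. [5] replace the window by a decaying pull toward each agent's initial value. Akgün et al. [6] use a different detector to handle dynamic attacks. Both follow [1] in separating legitimate and malicious contributions to derive upper bounds on the deviation. Other methods exchange more information. Crowd vetting pools the opinions of neighbors [7], and running sums allow past malicious inputs to be subtracted [8].

**Stubborn agents.** Representing averaging by a backward random walk is standard; see [9]. Vial and Subramanian [10] use it to show that the effect of bots depends on their density multiplied by the learning horizon. Our oracle threshold has this form. Deliberate reluctance to update is also a known defense, through quantization [11] or attachment to initial opinions [5], [12].

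**Contributions relative to earlier work.** We leave the protocol of [1] unchanged and show that its own errors supply such a defense. To our knowledge, neither this effect nor matching bounds on the malicious share in large networks have been established before. The slowdown behind the effect resembles aging in trap models [13], although here the traps appear and disappear over time. We also use the usual entropy inequality, and the comparison of two walks in one environment that is standard for random walks in random environments [14].

## II. Problem Description

Agents communicate over a finite undirected graph, and $\mathcal N_i$ denotes the neighbors of $i$. The $n\ge2$ legitimate agents induce a subgraph $\mathbb G_{\mathcal L}$. A *link* is an ordered pair $(i,j)$ with $i\in\mathcal L$ and $j\in\mathcal N_i$, and $i$ is its *owner*. It is a *legitimate link* if $j\in\mathcal L$ and an *attack link* otherwise. There are $m\ge1$ attack links, placed independently of the observations.

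### A. The Model

We use the protocol of [1], with observations numbered from 1. At time $t$, the owner of $(i,j)$ observes $\alpha_{ij}(t)\in[0,1]$ and computes

$$\beta_{ij}(t)=\sum_{s=1}^t\left(\alpha_{ij}(s)-\tfrac12\right),\qquad \mathcal N_i(t)=\{j\in\mathcal N_i:\beta_{ij}(t)\ge0\}.$$

Each $j\in\mathcal N_i(t)$ receives weight $w_{ij}(t)=1/\max\{\kappa,|\mathcal N_i(t)|+1\}$, where $\kappa>0$. The other neighbors receive weight zero, and the remaining weight is $w_{ii}(t)$. Starting from $x_i(T_0-1)=x_i(0)$, legitimate agents update by

$$x_i(t)=w_{ii}(t)x_i(t-1)+\sum_{j\in\mathcal N_i}w_{ij}(t)x_j(t-1),\qquad t\ge T_0\ge1.$$

The choice $T_0=1$ means that there is no window. All values lie in $[-\eta,\eta]$. Malicious inputs are otherwise arbitrary and may depend on all observations. A *false alarm* is the event $\beta_{ij}(t)<0$ on a legitimate link.

**Assumption 1.**

1. *[Bounded degree]* $\mathbb G_{\mathcal L}$ is connected and has maximum degree at most $D$.
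2. *[Informative observations]* All observations are independent. They have one law, with mean $1/2+d>1/2$, on legitimate links, and another law, with mean $1/2+c<1/2$, on attack links.
3. *[Noisy observations]* For a fixed $\sigma>0$, both laws give probability at least $\sigma$ to each of $[0,1/2-\sigma]$ and $[1/2+\sigma,1]$.

This assumption is in force throughout. By [1, Proposition 1 and Theorem 1], almost surely all links are eventually classified correctly and the legitimate values have a common limit $z$. We write $\overline W$ for the weight matrix under correct classification. It is symmetric when $\mathbb G_{\mathcal L}$ is regular.

**Definition 1 (Malicious share).** Let $W_{\mathcal L}(t)=(w_{ij}(t))_{i,j\in\mathcal L}$ and $\Pi_T=W_{\mathcal L}(T)\cdots W_{\mathcal L}(T_0)$. The malicious share $\Phi$ is defined by $\mathbf 1-\Pi_T\mathbf 1\to\Phi\mathbf 1$ as $T\to\infty$.

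Thus $\Phi$ is the total weight of the malicious inputs in $z$. The attackers can move $z$ over an interval of length exactly $2\eta\Phi$.

Define the Chernoff exponents

$$I_d=-\ln\min_{\lambda\ge0}\mathbb E\,e^{-\lambda(\alpha-1/2)},\qquad I_c=-\ln\min_{\lambda\ge0}\mathbb E\,e^{\lambda(\alpha-1/2)},$$

using the law on legitimate links and on attack links, respectively. Set

$$\tau=1+\lceil1/I_d\rceil,\qquad N=\min\{n,\tau\},\qquad\theta=\frac{I_c}{DI_d},\qquad T_*=\frac{\ln N}{DI_d}.$$

The letter $C$ denotes a large constant that may change between occurrences. It depends only on $D$, $\sigma$ and the fixed parameters of the statement at hand. It never depends on $n$, $m$, $\tau$, $T_0$ or $\delta$.

### B. Problem Definition

**Problem 1 (Influence under weak trust).** Bound $\Phi$ and the resulting deviation when $\tau$ is large and $T_0$ is arbitrary.

**Problem 2 (Takeover threshold).** Find the number of attack links at which $\Phi$ passes from 0 to 1.

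**Problem 3 (Role of false alarms).** Determine how this number changes if legitimate links are always trusted.

## III. Analysis

### A. Misclassification and the Backward Walk

We first show that a misclassification lasting for a whole interval is almost as likely as one at its end.

**Lemma 1.** *Let $I=I_d$ for a legitimate link and $I=I_c$ for an attack link. For integers $1\le s\le t\le2s$,*

$$\mathbb P(\text{the link is misclassified at some time}\ge s)\le e^{-Is},\tag{2}$$

$$\mathbb P(\text{the link is misclassified throughout }[s,t])\ge C^{-1}e^{-It-C\sqrt{Is}}.\tag{3}$$

*Moreover, $I_d/d^2$ and $I_c/c^2$ lie in $[1/C,C]$. In particular, $1\le I_d\tau\le C$.*

*Proof.* Let $\xi=\alpha-1/2$ on a legitimate link and $\xi=1/2-\alpha$ on an attack link, with partial sums $S_t$. Misclassification implies $S_t\le0$ and is implied by $S_t<0$.

The convex function $\psi(\lambda)=\ln\mathbb Ee^{-\lambda\xi}$ has $\psi'(0)<0$ and $\psi(\lambda)\ge\lambda\sigma+\ln\sigma$ for $\lambda\ge0$. It therefore attains its minimum $-I$ at some $\lambda_*\in(0,C]$. For $0\le\lambda\le\lambda_*$, tilting by $e^{-\lambda\xi}$ multiplies probabilities by at least $e^{-\lambda_*/2}$. By Assumption 1.3, the tilted variance $\psi''(\lambda)$ lies in $[1/C,1/4]$. Integrating once and twice from $\lambda_*$ shows that $\mathbb E\xi/\lambda_*$ and $I/\lambda_*^2$ lie in $[1/C,C]$. This proves the final claims.

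The process $e^{-\lambda_*S_t}$ is a nonnegative supermartingale with mean $e^{-It}$. Its maximal inequality gives (2).

Under the law $\widetilde{\mathbb P}$ tilted by $\lambda_*$, the increments are centered, bounded, and of variance at least $1/C$. Let

$$F=\{-C_0\sqrt s\le S_u<0\text{ for all }s\le u\le t\}.$$

The invariance principle for triangular arrays [15] applies uniformly to such increments. It gives an $s_0=s_0(\sigma)\ge1$ such that $\widetilde{\mathbb P}(F)\ge1/C$ whenever $s>s_0$ and $C_0\ge1$. Take $C_0=\sqrt{s_0}$. For $s\le s_0$, the event $F$ occurs if the first $2s$ increments are negative, which also has probability at least $1/C$. Finally,

$$\mathbb P(F)=\widetilde{\mathbb E}\left[e^{\lambda_*S_t-It};F\right]\ge C^{-1}e^{-It-C_0\lambda_*\sqrt s},$$

and $\lambda_*\le C\sqrt I$ gives (3). ∎

Let $W^\circ(t)$ be the stochastic matrix that the protocol would use if all attack links were deleted, and let $z^\circ$ be the resulting consensus value. False alarms are still present in $W^\circ(t)$. Write $\omega_i$ for all observations on legitimate links owned by $i$, and $\omega=(\omega_i)_{i\in\mathcal L}$. The $\omega_i$ are independent, and row $i$ of $W^\circ(t)$ depends only on $\omega_i$.

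An agent that trusts $l$ neighbors has self-weight $1-f(l)$, where $f(l)=\min\{l/\kappa,\ l/(l+1)\}$ is strictly increasing. Its weight on each trusted neighbor is nonincreasing in $l$. Hence $W_{\mathcal L}(t)\le W^\circ(t)$ entrywise.

It follows that $W^\circ(T)\cdots W^\circ(T_0)-\Pi_T$ is nonnegative, with row sums $\mathbf 1-\Pi_T\mathbf 1$. These row sums are also the total weights of the malicious inputs, so

$$|z-z^\circ|\le2\eta\Phi.\tag{4}$$

**Definition 2 (Backward walk).** The walk started at time $T$ is the process $X_T,X_{T-1},\ldots,X_0$. Unless stated otherwise, $X_T$ is uniform on $\mathcal L$ and independent of everything else. Given $\omega$, the step at time $t$ goes from $X_t=i$ to $X_{t-1}=j$ with probability $w^\circ_{ij}(t)$. It is a *pause* if $j=i$. For $t\ge T_0$, the step is independently marked as a *capture* with probability $1-w_{ij}(t)/w^\circ_{ij}(t)$.

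Given the placement and all observations, the probability of at least one capture is

$$\Phi_T=1-\tfrac1n\mathbf 1'\Pi_T\mathbf 1,$$

and $\Phi_T\to\Phi$ almost surely. We will use three properties of this construction.

- The path is independent of the attack links and their observations.
- A capture can occur only at an agent that currently trusts an attack link.
- A pause at such an agent is a capture with probability at least $\gamma=\min_{0\le l\le D}(f(l+1)-f(l))>0$.

### B. Upper Bounds on Influence and Deviation

Divide time into epochs $\mathcal E_k=\{(k-1)\tau+1,\ldots,k\tau\}$, $k\ge1$. Let

$$R_k=|\{X_t:t\in\mathcal E_k\}|\le N,\qquad \zeta=DI_d\tau\in[1,C].$$

An agent is *isolated* when it distrusts all its legitimate neighbors. The walk cannot leave an isolated agent, and this limits $R_k$.

**Lemma 2.** *There are numbers $q_k\ge C^{-1}e^{-\zeta k-C\sqrt k}$ such that the walk started at time $k\tau$ from any fixed agent satisfies $\mathbb E\,e^{q_kR_k/2}\le2\tau$.*

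*Proof.* For $k\ge2$, regard $\mathcal E_k$ as one block. Divide $\mathcal E_1$ into the blocks $[2^j,2^{j+1})\cap\mathcal E_1$, of which at most $1+\log_2\tau$ are nonempty. Apply (3) to the at most $D$ legitimate links of an agent. It shows that the agent is isolated throughout a given block of $\mathcal E_k$ with probability at least some $q_k$ of the stated form.

Suppose that the walk reaches an agent $i$ for the first time. The path so far has not used $\omega_i$, so conditionally on that path $\omega_i$ has its original law. With conditional probability at least $q_k$, the walk therefore stays at $i$ for the rest of the block.

Consequently, given the path before a block, the number of first visits during the block is dominated by a geometric variable $G\ge1$ with parameter $q_k$. This variable satisfies

$$\mathbb E\,e^{q_kG/2}\le\mathbb E\,(1-q_k/2)^{-G}=2.$$

Multiplying over the blocks proves the lemma. ∎

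For a walk started later, the position $X_{k\tau}$ is correlated with $\omega$. We bound the cost of this correlation by comparing two walks.

**Lemma 3.** *Let $\mathbb G_{\mathcal L}$ be vertex-transitive. Let $X,X'$ be walks started at time $T$ that are independent given $\omega$. They can be coupled with a walk $\widetilde X$, independent of $X$ and with the same law, so that with probability at least $1-(T+1)^2/n$, the walk $X'$ equals $\widetilde X$ and visits no agent visited by $X$.*

*Proof.* Run $X$ in $\omega$, and run $\widetilde X$ independently in an independent copy $\widetilde\omega$. Form $\omega'$ by using $\omega_i$ at the agents visited by $X$ and $\widetilde\omega_i$ elsewhere. Given $X$, the unvisited coordinates have their original product law and are independent of the visited ones. Thus $(\omega',X)$ has the law of $(\omega,X)$.

Run $X'$ in $\omega'$ with the starting point and auxiliary randomness of $\widetilde X$. Then $X'=\widetilde X$ unless $\widetilde X$ visits an agent visited by $X$. By transitivity every position is uniformly distributed, so this exception has probability at most $\sum_{s,t}\mathbb P(X_s=\widetilde X_t)=(T+1)^2/n$. ∎

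From now on, let $\Lambda=\ln\tau$ if $\mathbb G_{\mathcal L}$ is vertex-transitive, and $\Lambda=\ln(n\tau)$ otherwise.

**Proposition 1.** *For every $k\ge1$,*

$$r_k:=\limsup_{T\to\infty}\mathbb ER_k\le C\Lambda\,e^{\zeta k+C\sqrt k}.$$

*Proof.* Let $\pi$ be the law of $X_{k\tau}$ given $\omega$. Let $M_v$ be the expectation of $e^{q_kR_k/2}$, given $\omega$, for the walk started from $v$ at time $k\tau$. Jensen's inequality gives

$$\begin{aligned}\frac{q_k}2\,\mathbb E[R_k\mid\omega]&\le\sum_v\pi_v\ln\frac{M_v}{n\pi_v}+\sum_v\pi_v\ln(n\pi_v)\\&\le\ln\Big(\frac1n\sum_vM_v\Big)+\ln\Big(n\sum_v\pi_v^2\Big).\end{aligned}$$

Taking expectations and using Lemma 2, we obtain

$$\mathbb ER_k\le\frac2{q_k}\ln\Big(2\tau n\,\mathbb E\sum_v\pi_v^2\Big).\tag{5}$$

Since $\sum_v\pi_v^2\le1$, this settles the general case.

Suppose now that the graph is vertex-transitive, and first start the walk at $T_k=k\tau+\lceil2\tau\ln\tau\rceil$. By Lemma 3,

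$$n\,\mathbb E\sum_v\pi_v^2=n\,\mathbb P(X_{k\tau}=X'_{k\tau})\le(T_k+1)^2.$$

Hence (5) is at most $C\ln(k\tau)/q_k$.

For a start $T>T_k$, let $\pi^{(t)}$ be the law of $X_t$ given $\omega$, and let $u$ be the uniform row vector. Since $u\overline W=u$,

$$\|\pi^{(t-1)}-u\|_1\le\|\pi^{(t)}-u\|_1+\|u(W^\circ(t)-\overline W)\|_1.$$

By (2), the last term has mean at most $2De^{-I_dt}$. Summing over $t>T_k$ gives

$$\mathbb E\|\pi^{(T_k)}-u\|_1\le2De^{-I_dT_k}/I_d\le2D/\tau.$$

As $R_k\le\tau$, starting at $T$ instead of $T_k$ changes $\mathbb ER_k$ by at most $2D$. The dependence on $\ln k$ is absorbed into $e^{C\sqrt k}$. ∎

In particular, the walk visits only $O(\Lambda)$ agents on average during the first $\tau$ steps of the protocol. We now combine this with the decay of trust in the attack links.

**Theorem 1 (Malicious Influence under Weak Trust).** *Suppose either that $\mathbb G_{\mathcal L}$ is vertex-transitive and the placement is arbitrary, or that the owner of each attack link is uniformly distributed on $\mathcal L$. Fix $a\in(0,1]$ and $\epsilon>0$, and assume $\theta\ge a+\epsilon$. Then for all $\kappa>0$, $T_0\ge1$ and $\delta\in(0,1)$,*

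$$\mathbb E\Phi\le C\,\frac mn\,\min\left\{\Lambda^aN^{1-a},\ Ne^{-I_cT_0}\right\},\tag{6}$$

$$\mathbb P\left(\Phi>C\,\frac\Lambda n\Big(\frac m\delta\Big)^{1/a}\right)\le\delta.\tag{7}$$

*In particular, $\mathbb E\Phi\le C\Lambda m/n$ when $\theta\ge1+\epsilon$.*

*Proof.* Take $T$ to be a multiple of $\tau$, and consider $k\le T/\tau$. For an attack link $e$, let $Y_{ek}$ indicate that $e$ is trusted at some time $t\ge T_0$ in $\mathcal E_k$. Let $H_{ek}$ be the probability, given $\omega$ and the placement, that the walk visits the owner of $e$ during $\mathcal E_k$. Then

$$\Phi_T\le\sum_{e,k}Y_{ek}H_{ek}.$$

The factors $Y_{ek}$ and $H_{ek}$ are independent. Either hypothesis on the placement gives $\mathbb EH_{ek}=\mathbb ER_k/n$. By (2), $\mathbb EY_{ek}\le p_k$, where $p_k=0$ if $k\tau<T_0$ and

$$p_k=\exp(-I_c\max\{T_0,(k-1)\tau\})$$

otherwise.

The map $x\mapsto x^a$ is subadditive and concave. Letting $T\to\infty$, which is justified by $R_k\le N$ and $\sum_kp_k<\infty$, we get

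$$\mathbb E\Phi\le\frac mn\sum_kp_kr_k,\qquad\mathbb E\Phi^a\le\frac m{n^a}\sum_kp_kr_k^a.\tag{8}$$

Since $I_c\tau=\theta\zeta\ge\epsilon$, we have $\sum_kp_k\le Ce^{-I_cT_0}$. Together with $r_k\le N$, this proves the second bound in (6).

Next, $p_k\le e^{-(a+\epsilon)\zeta(k-1)}$, so Proposition 1 yields

$$\sum_kp_kr_k^a\le C\Lambda^a\sum_ke^{-\epsilon\zeta(k-1)+C\sqrt k}\le C\Lambda^a.$$

The first bound in (6) follows from $r_k\le N^{1-a}r_k^a$. Markov's inequality for $\Phi^a$ gives (7). ∎

On a regular graph the nominal consensus value is the average $\bar x=\frac1n\sum_{i\in\mathcal L}x_i(0)$. Lemma 3 also controls how far false alarms alone move the limit from it.

**Theorem 2 (Deviation from the Average).** *Let $\mathbb G_{\mathcal L}$ be vertex-transitive and let $\theta\ge1+\epsilon$ for a fixed $\epsilon>0$. For every placement, every malicious strategy and every $T_0\ge1$,*

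$$\mathbb E|z-\bar x|\le C\eta\left(\frac mn\ln\tau+\frac{\tau\ln n}{\sqrt n}\right).$$

*Proof.* By (4) and Theorem 1, it suffices to bound $\mathbb E|z^\circ-\bar x|$. Let $T=\lceil2\tau\ln n\rceil$. By (2), with probability at least $1-D/n$ there is no false alarm at or after time $T$. On this event $z^\circ=\bar x$ if $T_0>T$.

If $T_0\le T$, then on the same event

$$z^\circ-\bar x=Z:=\mathbb E[h(X)\mid\omega],\qquad h(X)=x_{X_{T_0-1}}(0)-\bar x.$$

Here $|h|\le2\eta$, and $\mathbb Eh(X)=0$ by transitivity. Lemma 3 gives

$$\mathbb EZ^2=\mathbb E[h(X)h(X')]\le\mathbb E[h(X)h(\widetilde X)]+\frac{8\eta^2(T+1)^2}n=\frac{8\eta^2(T+1)^2}n.$$

Thus $\mathbb E|z^\circ-\bar x|\le\sqrt8\,\eta(T+1)/\sqrt n+2\eta D/n$ in both cases. ∎

### C. The Takeover Threshold

We next show that the exponents in (6) are attained when $\theta\le1$. In the rest of Section III, $n\to\infty$ with $D\ge3$, $\kappa$ and $\sigma$ fixed.

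**Assumption 2.**

1. *[Expansion]* $\mathbb G_{\mathcal L}$ is $D$-regular and remains connected after any $D-1$ edges are deleted. The second largest eigenvalue modulus of $\overline W$ is at most a fixed $\rho\in(0,1)$.
2. *[Placement]* The $m\le n$ attack links have distinct owners, which form a uniformly random subset of $\mathcal L$.
3. *[Weak trust]* We have $\tau\ge n^b$ for a fixed $b>0$, $\ln\tau=n^{o(1)}$, $T_0=O(\tau\ln n)$, and $\theta\to\theta_0\in(0,\infty)$.

Every vertex-transitive expander family satisfies the first condition, because the edge connectivity of a connected vertex-transitive graph equals its degree [16].

Shortly after $T_*$, false alarms still occur. They are, however, too sparse to hold the walk.

**Proposition 2.** *Suppose Assumption 2 holds, and fix $\epsilon>0$. Let $t_0\ge T_*+\epsilon\tau\ln n$ and $t_0+N\le T=O(\tau\ln n)$. With probability tending to one, the walk started at time $T$ pauses at $N/(C\ln n)$ or more distinct agents during $[t_0,t_0+N]$.*

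*Proof.* Call a legitimate link *defective* if it has a false alarm at some time $t\ge t_0$. By (2), links are independently defective with probability

$$p\le e^{-I_dt_0}\le N^{-1/D}n^{-\epsilon}.$$

Let $\mathcal S$ be the set of owners of defective links. Outside $\mathcal S$, the walk follows $\overline W$ at all times $t\ge t_0$.

Write $B(v,s)$ for the ball of radius $s$ about $v$ in $\mathbb G_{\mathcal L}$, so that $|B(v,s)|\le D^{s+1}$. Put $\ell=\lceil\ln n/\ln(1/\rho)\rceil$. Since $\overline W$ is symmetric,

$$|\overline W^k(v,y)-1/n|\le\rho^k.\tag{9}$$

*Step 1: far from $\mathcal S$, the walk has time to mix.* Let $g(v,y)=\sum_{k=0}^{\ell}\overline W^k(v,y)$, so that $\sum_yg(v,y)=\ell+1$. Choose a constant integer $s_1$ with $\rho^{s_1}/(1-\rho)\le\epsilon/24$. By (9), for large $n$ we have $g(v,y)\le\epsilon/12$ whenever $y\notin B(v,s_1)$.

Chernoff's bound states that a sum of independent variables in $[0,g_0]$ with total mean at most $\mu$ reaches $x$ with probability at most $(e\mu/x)^{x/g_0}$. Agents belong to $\mathcal S$ independently with probability at most $Dn^{-\epsilon}$. Therefore, for large $n$,

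$$\mathbb P\Bigg(\sum_{y\in\mathcal S\setminus B(v,s_1)}g(v,y)\ge\frac14\Bigg)\le\big(4eD(\ell+1)n^{-\epsilon}\big)^{3/\epsilon}\le n^{-2}.$$

Call $v$ *clear* if $B(v,s_1)\cap\mathcal S=\emptyset$. With probability at least $1-1/n$, the following holds for every clear $v$: a walk with matrix $\overline W$ started at $v$ meets $\mathcal S$ within $\ell$ steps with probability at most $1/4$.

*Step 2: fewer than $D$ defects leave an exit.* Set $\ell_0=D^{s_1+2}$ and $s_2=\ell_0+s_1$. Call $v$ *bad* if at least $D$ defective links have owners in $B(v,s_2)$.

Suppose that $v$ is not bad. Delete the at most $D-1$ edges carrying these links, which leaves a connected graph. Let $U$ consist of the agents within distance $s_1$ of their owners in the original graph. Then $|U|\le\ell_0<n$.

In the remaining graph, a shortest path from $v$ to the complement of $U$ has at most $\ell_0$ edges. It lies in $B(v,\ell_0)$, so none of its links is defective. Its endpoint is clear, because it is outside $U$ and its ball of radius $s_1$ lies in $B(v,s_2)$.

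*Step 3: the walk avoids bad agents.* For each $v$,

$$\mathbb P(v\text{ is bad})\le(D^{s_2+2}p)^D\le CN^{-1}n^{-\epsilon D}.$$

Let $F_v$ be the event that the walk ever visits $B(v,s_2)$. Before its first visit, the walk uses only observations owned outside this ball. Hence $F_v$ is independent of whether $v$ is bad. Also,

$$\sum_v\mathbb P(F_v)\le\min\{n,\ D^{s_2+1}(T+1)\}\le CN\ln n.$$

The walk therefore visits a bad agent with probability at most $Cn^{-\epsilon D}\ln n=o(1)$.

*Step 4: counting pauses.* Fix $\omega$ with the property in Step 1. Among the steps at times $t_0+N,\ldots,t_0+1$, take $K=\lfloor N/(\ell_0+\ell+1)\rfloor$ consecutive blocks of $\ell_0+\ell+1$ steps. Then $K\to\infty$, and $K\le n/4$ for large $n$. Call a block *successful* if it starts at a bad agent, or if its last step is a pause at an agent where no previous block ended.

A pause, and a step along any trusted legitimate link, each have probability at least $w_0=1/\max\{\kappa,D+1\}$. Suppose that a block starts at an agent that is not bad. By Step 2, padded with pauses, the walk is at a clear agent after $\ell_0$ steps with probability at least $w_0^{\ell_0}$.

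From there it can be coupled with a $\overline W$-walk until that walk meets $\mathcal S$. Within $\ell$ steps this happens with probability at most $1/4$. By (9), the $\overline W$-walk is at one of the previous block endpoints after $\ell$ steps with probability at most $2K/n\le1/2$. Allowing for the final pause, every block is successful with conditional probability at least $w_0^{\ell_0+1}/4$, given the preceding path.

The number of successful blocks thus dominates a binomial variable with mean at least $K/C$. It is at least half that mean with probability tending to one. By Step 3, with probability tending to one no block starts at a bad agent. The successful blocks then end in pauses at distinct agents. ∎

We can now match the upper bound.

**Theorem 3 (Takeover Threshold).** *Suppose Assumption 2 holds with $\theta_0\le1$, and define*

$$m_*=\frac nN\exp\big(I_c\max\{T_0,T_*\}\big)=\frac nN\max\{e^{I_cT_0},N^\theta\}.$$

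*Then*

$$\mathbb E\Phi=n^{o(1)}\min\{1,m/m_*\}.$$

*Moreover, for every fixed $\epsilon'>0$, we have $\Phi\to0$ in probability if $m\le n^{-\epsilon'}m_*$, and $\Phi\to1$ in probability if $m\ge n^{\epsilon'}m_*$.*

*Proof.* Apply (6) with $a<\theta_0$ arbitrarily close to $\theta_0$. Since $\Lambda=n^{o(1)}$ and $N\le n$, this gives $\mathbb E\Phi\le n^{o(1)}m/m_*$. The upper bound and the convergence to zero follow.

For the lower bound, fix a small $\epsilon>0$ and put

$$t_0=\lceil\max\{T_0,T_*\}+\epsilon\tau\ln n\rceil.$$

Both $I_c\tau$ and $I_d\tau$ are bounded above and away from zero, and $1\le m_*\le n^C$. By (2), we can choose $T=O(\tau\ln n)$ with $T\ge t_0+N$ such that a misclassification after time $T$ has probability at most $1/(nm_*)$. When there is none, $\Phi=\Phi_T$, because $\overline W$ is doubly stochastic.

Let $\nu$ be the probability that a given attack link is trusted throughout $[t_0,t_0+N]$. For large $n$ we have $N\le\tau\le t_0$, so (3) gives

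$$\nu\ge\exp\big(-I_c\max\{T_0,T_*\}\big)\,n^{-C_1\epsilon},$$

where $C_1$ does not depend on $\epsilon$.

Condition on a path that pauses at $s$ distinct agents in this interval. The number $J$ of these agents that own an attack link is hypergeometric. The observations on those links are independent of each other and of the path. The probability of no capture is therefore at most

$$\mathbb E(1-\gamma\nu)^J\le(1-\gamma\nu m/n)^s.$$

Here we used that a convex function of a sample sum has no larger mean when sampling without replacement than with replacement [17, Theorem 4].

By Proposition 2, $s\ge N/(C\ln n)$ with probability tending to one. For large $n$, it follows that

$$\mathbb E\Phi\ge(1-o(1))\left[1-\exp\left(-n^{-2C_1\epsilon}\,\frac m{m_*}\right)\right]-\frac1{nm_*}.\tag{10}$$

The last term is at most $n^{-1}\min\{1,m/m_*\}$, and $1-e^{-x}\ge\min\{1,x\}/2$. Since $\epsilon$ is arbitrary, this proves the lower bound on the mean. If $m\ge n^{\epsilon'}m_*$, choose $2C_1\epsilon<\epsilon'$ in (10) to get $\mathbb E\Phi\to1$. ∎

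Above the threshold, attackers that all send a value $y\in[-\eta,\eta]$ force the consensus value to approach $y$. Below it, (4) shows that their effect vanishes.

### D. Removing the False Alarms

In the *oracle protocol*, every legitimate link is always trusted. Attack links are classified exactly as before, and $\tau$, $N$ and $\theta$ keep their values. In every realization, its classification errors are a subset of those of the original protocol. Let $\Phi^{\rm or}$ be its malicious share.

**Theorem 4 (Cost of Correcting False Alarms).** *Suppose Assumption 2 holds, with any $\theta_0\in(0,\infty)$.*

1. *The conclusions of Theorem 3 hold for $\Phi^{\rm or}$ with $m_*$ replaced by $m_{\rm or}=(n/N)e^{I_cT_0}$.*
2. *Let $m=1$, $T_0=1$ and $\tau\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. Then $\Phi^{\rm or}\to1$ in probability, whereas $n\Phi/\Lambda$ is bounded in probability.*

*Proof.* Under the oracle, the backward walk has matrix $\overline W$ at all times. The second bound in (6) used only $R_k\le N$, so $\mathbb E\Phi^{\rm or}\le Cm/m_{\rm or}$.

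There are no defective links, so Proposition 2 holds without the lower bound on $t_0$. Repeat the lower-bound argument of Theorem 3 with $t_0=T_0+\tau$. Now (3) gives $\nu\ge e^{-I_cT_0}n^{-o(1)}$, and we obtain (10) for $\Phi^{\rm or}$ and $m_{\rm or}$. This proves the first part.

In the second part, the claim about $\Phi$ is (7) with $a=\min\{1,\theta_0/2\}$. For $\Phi^{\rm or}$, put $s=\lceil n^{1+\epsilon/2}\rceil$. Lemma 1 gives $c^2\le C/\tau$, so $|c|s=o(\sqrt s)$. The first $s$ values of $\beta$ on the attack link, rescaled to unit time and variance, therefore converge to standard Brownian motion.

Brownian motion is almost surely strictly positive on some subinterval of $[0,1]$. Since $n\ln^2n=o(s)$, with probability tending to one the attack link is trusted throughout an interval of at least $n\ln^2n$ steps.

Fix such observations and divide the interval into blocks of $2\ell+1$ steps. By (9), from any position the walk is at the owner of the link after $2\ell$ steps with probability at least $1/(2n)$. It then pauses and is captured with probability at least $w_0\gamma$. Hence

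$$1-\Phi^{\rm or}\le\left(1-\frac{w_0\gamma}{2n}\right)^{\lfloor n\ln^2n/(2\ell+1)\rfloor}\longrightarrow0.\qquad∎$$

## IV. Numerical Illustration

This section evaluates the asymptotic formulas; it reports no simulations. Take a 4-regular network satisfying Assumption 2, with no window. Let the two observation laws be mirror images about $1/2$, as in the experiments of [1]. Then $I_c=I_d$ and $\theta=1/4$.

A designer who knows the two means can raise $\theta$ by comparing observations with a level $y>1/2$. This amounts to replacing $\alpha$ by $1/2+(\alpha-y)/2$, so our results still apply. For small margins and equal variances, $I_c/I_d\sim c^2/d^2$. Placing $y$ three quarters of the way from the malicious mean to the legitimate mean gives $\theta\to9/4$, and asymptotically multiplies $\tau$ by four.

| Learning time | Oracle: takeover threshold | Protocol of [1]: takeover threshold | Raised level: $\Phi\to0$ for |
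|---|---|---|---|
| $\tau\approx n^{1/2}$ | $n^{1/2+o(1)}$ | $n^{5/8+o(1)}$ | $m=o(n/\ln n)$ |
| $\tau\approx n$ | $n^{o(1)}$ | $n^{1/4+o(1)}$ | $m=o(n/\ln n)$ |
| $\tau\approx n^{10}$ | one link | $n^{1/4+o(1)}$ | $m=o(n/\ln n)$ |

Once $\tau\ge n$, making the observations polynomially weaker no longer lowers the takeover exponent of the original protocol. The last column shows that treating the two kinds of error symmetrically gives up a polynomial factor in resilience. In this equal-variance setting, the level should be chosen so that $|c|/d$ exceeds $\sqrt D$.

## V. Discussion

The protective effect uses two features of the rule in [1]. Trust is accumulated, so errors persist. Trust is also evaluated separately in each direction, so the walk can enter an agent that it cannot leave. Our proofs do not cover rules that symmetrize trust or always retain one neighbor.

The results concern large sparse networks. The constants in Theorem 1 grow rapidly with $D$. The gain from false alarms requires $m$ to be small relative to $n$, so it does not apply when every attacker is adjacent to every legitimate agent. We also do not treat worst-case placement on graphs that are not vertex-transitive.

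Three questions remain open. We have not shown that the factor $\ln\tau$ has the right order. The lower bound is proved only for expanders, and the threshold on lattices is undetermined. Finally, Theorem 2 places $z$ near the exact average only when $\tau\ln n$ is small compared with $\sqrt n$. For larger $\tau$, a small share places $z$ near the attack-free value $z^\circ$. That value lies in the convex hull of the legitimate initial values, but we do not claim that it is near their average.

## VI. Conclusion

False alarms can reduce the malicious share in trust-based consensus from almost one to almost zero. On bounded-degree networks with random placement or vertex transitivity, a decay rate $I_c$ exceeding $DI_d$ by a fixed factor makes the expected share grow at most logarithmically with the learning time. Under Assumption 2 with $\theta_0\le1$, false alarms have the same effect on the takeover exponent as an observation window of length $\ln N/(DI_d)$. A shorter window does not improve that exponent.
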